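\documentclass[11pt,letterpaper]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\title{A Pigeonhole Proof of the Positive Semi-Definiteness of
Small Polarity Coincidence Correlation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Haddadi, Nayebi, and Aref \cite{HNA} showed that the element-wise
polarity coincidence correlator (PCC) always returns a positive
semi-definite (PSD) matrix for at most three real or two complex
signals, and that it can fail in every higher dimension. This letter
gives a simpler proof of their theorem. Since two of any three signs
coincide, the samples can be shared out among the three pairs of
signals. The shares are the angles of a triangle, and this bounds the
quadratic form of the estimate from below by one squared modulus.
The complex case is an instance of the real case.
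\end{abstract}

\section{Introduction and Preliminaries}

\IEEEPARstart{P}{olarity} coincidence correlation estimates a
correlation coefficient from the signs of the samples alone. When it
is applied to each pair of $p$ signals, the resulting matrix need not
be PSD. Devlin et al. \cite{Devlin} reported this for real signals
with $p>3$. Haddadi et al. \cite{HNA} determined the exact
dimensions: \emph{the PCC matrix is PSD for all sample sizes and all
data if and only if $p\leq3$ in the real case, and if and only if
$p\leq2$ in the complex case.}

For three real signals, the proof in \cite{HNA} fixes two
correlations and computes two intervals for the third, one from a
determinant and one by rearranging the samples. Their endpoints are
then matched by trigonometric identities. The complex case has its
own argument. The shortest other route we know, recently used by
Hansen \cite[Sec.~3]{Hansen}, identifies four linear inequalities on
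the sign correlations with the conditions for three angles to be
realized by unit vectors \cite{BJT,Laurent}. The work then lies in
that realizability criterion, whose usual proof again bounds the
third correlation from both sides.

In this letter, we prove the whole theorem from the definition. One
lower bound replaces the four inequalities, and neither a determinant
nor a description of the $3\times3$ correlation matrices is needed.
Two ingredients are classical. Identity (\ref{eq:square}) below is
the standard proof of Wolstenholme's inequality \cite{Wolst}, and the
same quadratic forms occur as minimal $3\times3$ copositive forms in
\cite[Lemma~4.7]{DDGH} (see also \cite[Lemma~2.10]{Hild}). Reversing
the polarity of a signal is the switching operation of cut theory
\cite{DL}. What we add is the way of reading the triangle directly
off the samples after switching, and the deduction of the complex
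case from the real one.

For sign sequences $\bs u,\bs v\in\{\pm1\}^M$, let $f(\bs u,\bs v)$
be the fraction of positions in which they coincide. As
$\bs u^T\bs v/M=2f-1$, their PCC estimate is
\begin{equation}
\label{eq:rho}
\rho(\bs u,\bs v)\triangleq
\sin\Big(\frac{\pi}{2M}\,\bs u^T\bs v\Big)
=-\cos\big(\pi f(\bs u,\bs v)\big).
\end{equation}
Given $N\geq1$ samples of $p$ real signals, with sign sequences
$\bs s_1,\dots,\bs s_p\in\{\pm1\}^N$ (zero counts as positive), the
PCC matrix $\hat{\bs R}$ has elements
$\hat r_{kl}=\rho(\bs s_k,\bs s_l)$.

For complex signals, $\bs s_k=\bs a_k+j\bs b_k$, where
$\bs a_k,\bs b_k\in\{\pm1\}^N$ are the signs of the real and
imaginary parts. With $t_{kl}=\sum_{i}s_{ki}s_{li}^*$, the estimate
is defined by
\begin{equation}
\label{eq:cdef}
\hat r_{kl}=\sin\frac{\pi\,\Re[t_{kl}]}{4N}
+j\sin\frac{\pi\,\Im[t_{kl}]}{4N}.
\end{equation}
Write $\bs s_k$ and $j\bs s_k$ as the real sign sequences
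$\bs u_k=(\bs a_k,\bs b_k)$ and $\bs v_k=(-\bs b_k,\bs a_k)$ of
length $2N$. Expanding $t_{kl}$ (see the Appendix) gives
\begin{equation}
\label{eq:stack}
\begin{gathered}
\hat r_{kl}=\rho(\bs u_k,\bs u_l)+j\,\rho(\bs u_k,\bs v_l),\\
\rho(\bs u_k,\bs v_k)=0.
\end{gathered}
\end{equation}
In both cases $\hat{\bs R}$ is Hermitian with unit diagonal. Nothing
is assumed about the distribution of the data.

\section{Main Result}
\label{sec:main}

The case $p=1$ is trivial. For $p=2$, the eigenvalues of
$\hat{\bs R}$ are $1\pm|\hat r_{12}|$, so we need
$|\hat r_{12}|\leq1$. For real signals this is clear from
(\ref{eq:rho}). For complex signals, let $\hat r_{12}=x+jy$. By
(\ref{eq:stack}), the real PCC matrix of $\bs u_1,\bs u_2,\bs v_2$ is
\begin{displaymath}
\begin{bmatrix}1&x&y\\x&1&0\\y&0&1\end{bmatrix},
\end{displaymath}
and its quadratic form at $(1,-x,-y)$ equals $1-|\hat r_{12}|^2$.
It is therefore enough to treat three real signals.

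\subsection{Quadratic Form of a Triangle}

Let $\alpha+\beta+\gamma=\pi$, so that
$\cos(\alpha+\beta)=-\cos\gamma$. For $\bs w\in\mathbb R^3$,
expanding the square gives
\begin{multline}
\label{eq:square}
\big|w_1-w_2e^{j\alpha}-w_3e^{-j\beta}\big|^2
=\|\bs w\|^2-2w_1w_2\cos\alpha\\
-2w_1w_3\cos\beta-2w_2w_3\cos\gamma .
\end{multline}

\subsection{Quadratic Form of the PCC Estimate}

Let $\bs s_1,\bs s_2,\bs s_3\in\{\pm1\}^N$ and $\bs w\in\mathbb R^3$.
Since the sine is odd, negating both $w_k$ and $\bs s_k$ leaves
$\bs w^T\hat{\bs R}\bs w$ unchanged. To show that this number is
nonnegative, we may thus assume $w_1,w_2,w_3\geq0$.

In each sample, two of the three signs coincide. Assign the sample to
one such pair. Let $\alpha,\beta,\gamma$ be $\pi$ times the fractions
of samples assigned to the pairs $12$, $13$, $23$. Then
$\alpha+\beta+\gamma=\pi$. Each pair coincides at least on the
samples assigned to it, and $-\cos$ increases on $[0,\pi]$, so
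(\ref{eq:rho}) gives
\begin{displaymath}
\hat r_{12}\geq-\cos\alpha,\quad
\hat r_{13}\geq-\cos\beta,\quad
\hat r_{23}\geq-\cos\gamma.
\end{displaymath}
As all $w_kw_l\geq0$, comparing term by term with (\ref{eq:square})
yields
\begin{equation}
\label{eq:main}
\bs w^T\hat{\bs R}\bs w\geq
\big|w_1-w_2e^{j\alpha}-w_3e^{-j\beta}\big|^2\geq0.
\end{equation}
Hence $\hat{\bs R}$ is PSD for three real signals, and consequently
for two complex signals.

\section{Counterexamples}
\label{sec:counter}

It remains to show failure in all higher dimensions. We use the two
known examples in Table~\ref{tab:ex}. The real one is the sample form
of the example in \cite[Sec.~3]{Hansen}, and the complex one is from
\cite{HNA}.

\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\caption{Sign sequences whose PCC matrix is not PSD}
\label{tab:ex}
\centering
\begin{tabular}{c||c|c}
\hline
 & \bfseries Real, $N=3$ & \bfseries Complex, $N=2$\\
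\hline\hline
$\bs s_1$ & $(+,+,+)$ & $(1+j,\ 1+j)$\\
$\bs s_2$ & $(+,-,-)$ & $(1+j,\ -1+j)$\\
$\bs s_3$ & $(-,+,-)$ & $(1+j,\ -1-j)$\\
$\bs s_4$ & $(-,-,+)$ & \\
\hline
\end{tabular}
\end{table}

Any two of the four real sequences coincide in exactly one of the
three samples. Every off-diagonal element of $\hat{\bs R}$ is
therefore $-\cos(\pi/3)=-1/2$, and $\bs w=(1,1,1,1)^T$ gives
\begin{displaymath}
\bs w^T\hat{\bs R}\bs w=4-6=-2.
\end{displaymath}

For the three complex sequences, $t_{12}=t_{23}=2-2j$ and $t_{13}=0$.
Thus $\hat r_{12}=\hat r_{23}=\omega\triangleq e^{-j\pi/4}$ and
$\hat r_{13}=0$, and $\bs w=(\omega,-1,\omega^*)^T$ gives
\begin{displaymath}
\bs w^H\hat{\bs R}\bs w=3-2-2=-1.
\end{displaymath}

For larger $p$, append arbitrary signals to either example. The old
matrix is a principal submatrix of the new one, which therefore is
not PSD. This completes the proof of the theorem.

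\section{Applications of the Results}

We note two consequences for small sensor arrays. Neither is used in
the proof above.

\subsection{Windowed Estimates}

Adaptive systems often replace the sample average by an average with
nonnegative weights that sum to one and are the same for all pairs of
sensors. Section~\ref{sec:main} applies unchanged when ``fraction of
samples'' is read as ``total weight''. In the complex case, the real
and imaginary parts of a sample each receive half of its weight.
Windowed PCC estimates are thus PSD in the same dimensions.

\subsection{Diagonal Loading for Four Sensors}

For four real signals and $\bs w\in\mathbb R^4$, add the quadratic
forms of the four triples of signals, each nonnegative by
Section~\ref{sec:main}. Every signal lies in three triples and every
pair in two, so
\begin{displaymath}
2\,\bs w^T\hat{\bs R}\bs w+\|\bs w\|^2\geq0.
\end{displaymath}
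Hence $\hat{\bs R}+\frac12\bs I$ is always PSD. The real example of
Section~\ref{sec:counter}, in which $\|\bs w\|^2=4$, shows that no
smaller loading works for all data.

\appendix[Complex PCC in Real Form]

Substituting $\bs s_k=\bs a_k+j\bs b_k$ into $t_{kl}$ gives
\begin{align*}
t_{kl}&=\bs a_k^T\bs a_l+\bs b_k^T\bs b_l
+j\big(\bs b_k^T\bs a_l-\bs a_k^T\bs b_l\big)\\
&=\bs u_k^T\bs u_l+j\,\bs u_k^T\bs v_l ,
\end{align*}
and in particular $\bs u_k^T\bs v_k=0$. Comparing (\ref{eq:cdef})
with (\ref{eq:rho}) for $M=2N$ proves (\ref{eq:stack}). Also,
$t_{lk}=t_{kl}^*$ and $t_{kk}=2N$, so $\hat{\bs R}$ is Hermitian with
unit diagonal.

\end{document}
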